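\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dav}{d_{\mathrm{av}}}
\newcommand{\dsafe}{d_{\mathrm{safe}}}
\newcommand{\ub}{\overline{u}}
\newcommand{\ob}{\overline{\omega}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Finite-Time Tracking of Moving and Deforming Obstacles under Maneuverability Conditions on a Single Equidistant Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differential drive robot measures only its distance $d$ to a moving and deforming obstacle and the rate $\dot d$, and has to travel along the obstacle at a given distance $d_0$. Wang, Matveev, and Savkin achieved this asymptotically by imposing maneuverability conditions throughout a corridor of distances and making two assumptions about the initial turn. We impose the maneuverability conditions only at the distance $d_0$, where they are nearly necessary for constant-speed motion, and assume nothing about the initial turn. Let $2L$ be the axle length. If $d_0\ge 2\pi L$ and $d_0$ exceeds the safety margin by at least $\pi L$, a hybrid controller activated at a suitable distance is safe and attains $d\equiv d_0$ within an explicit time, for any heading. A gap of $\pi L/2$ between the activation distance and the safety margin can suffice, and for fast obstacles no controller can lower the constant $\pi/2$. With unlimited sensor range, convergence extends to all larger initial distances if the obstacle is convex or one more explicit inequality holds. Measurements are assumed exact. The robot may finish in reverse gear, and the direction of bypassing is not prescribed.
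\end{abstract}

\section{Introduction}

A robot that shares its workspace with moving bodies must be able to get around them safely. Global planners do this with the help of a model of the whole scene \cite{Lat}. Local planners, and reactive controllers in particular, rely on current sensor readings; see \cite{survey} for a survey.

Guarantees for reactive controllers often require directional sensing. For example, the global results of \cite{MHS} on deforming obstacles use a panoramic view, and the recent safety results of \cite{Wu} use direction and distance measurements of convex obstacles. With distance data alone, convergence is known for a steady point target \cite{Cao}, and an error bound for a moving one \cite{DYX}. For isolines of steady fields, \cite{DY} obtains a small tracking error, globally in the radial case and locally in general.

The closest line of research starts from a sliding mode law for patrolling a steady boundary \cite{MTS}. It was extended to moving and deforming obstacles in \cite{MWS}, and to differential drive robots by Wang, Matveev, and Savkin \cite{WMS}. Their Theorem~1 gives $d\to d_0$ and $\dot d\to0$ under two kinds of hypotheses. The first kind are maneuverability conditions on the $d_0$-equidistant curve, which are nearly necessary. The second kind, collected in their Assumption~5, serve the transient. The maneuverability conditions must hold on every equidistant curve in a corridor, this corridor must contain one and a half initial turns of the robot, and the rotation of the line of sight during these turns is restricted. The later extension to dynamic fields keeps hypotheses of this kind \cite[Assumptions 4.1 and 4.4]{MHOAS}. As shown below, the corridor of \cite{WMS} is necessarily at least four turning radii wide. Its width therefore tends to infinity as the speed of the obstacle approaches the top speed of the robot.

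In this paper, the hypotheses of the second kind are removed, for the same robot and the same sensors. They are replaced by an explicit inequality between $d_0$, the safety margin, the activation distance, and the axle length $2L$. An interval of distances of width $\pi L$ then accommodates the transient at all admissible speeds, and convergence takes an explicitly bounded time (Theorem~\ref{th.main}). A more general statement also covers the hypotheses of \cite[Theorem~1]{WMS}, with the same corridor and activation distance (Theorem~\ref{th.corr}). Under one more inequality, the robot may start arbitrarily far away, where the distance function need not be smooth (Theorem~\ref{th.glob}). The constant in the required gap between the activation distance and the safety margin is the best possible (Proposition~\ref{pr.low}).

The controller differs from that of \cite{WMS}. Its main stage holds the distance by means of the speed while the robot turns from the normal direction into the direction of travel. We show that a suitable measure of progress in this turn grows at a rate controlled by the maneuverability conditions alone (Lemma~\ref{lem.id}). Several ingredients are borrowed. The kinematic formulas go back to \cite{MWS,WMS,MHOAS}. Holding a distance by the speed of a differential drive robot was studied in \cite{Mur} for a point evader with known position. We also use peak-holding extremum seeking \cite{DL}, a second order sliding mode law \cite{Lev}, smooth upper barriers for a distance function \cite{Cal}, and the classical search along a logarithmic spiral.

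The improvement has a price. The law of \cite{WMS} always drives forward and bypasses on a side chosen in advance, whereas our gear and direction of bypassing are decided on line. Like \cite[Theorem~1]{WMS}, our results concern one obstacle, exact measurements, and ideal sliding modes, and do not address reaching a target.

\section{System Model and Problem Statement}

The robot has position $r\in\mathbb R^2$, heading $\theta$, and two driving wheels on an axle of length $2L$. The rim speed of each wheel is a control with values in $[-V,V]$. In terms of the longitudinal speed $v$ and the turning rate $u$, the model of \cite{WMS} reads
\begin{equation}\label{model}
\dot r=v(\cos\theta,\sin\theta)^\top,\qquad \dot\theta=u,\qquad |v|+L|u|\le V .
\end{equation}
An unknown obstacle occupies a compact set $D(t)$, $t\ge0$. Put
\[
\rho(r,t):=\min_{r'\in D(t)}\|r-r'\|,\qquad d(t):=\rho(r(t),t).
\]
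The controller has a clock and measures $d$ and $\dot d$. Where $\dot d$ jumps, it sees the values before and after the jump.

A safety margin $\dsafe>0$ and a desired distance $d_0>\dsafe$ are given. The avoidance maneuver starts at a time $t_0$ when $d$ equals the activation distance $\dav$, which is a design parameter. The heading at $t_0$ is arbitrary. The robot must keep $d\ge\dsafe$, bring $d$ to $d_0$, and eventually overtake the obstacle boundary at all times. The last requirement means that the nearest point moves in a fixed direction relative to the material points of the boundary.

Discontinuous laws are understood in the sense of Filippov \cite{Fil}, with $\sgn0=[-1,1]$. Our statements apply to all solutions.

\section{Autonomous Navigation Algorithm}\label{sec.alg}

The parameters are a speed $v_0\in(0,V)$, a bound $w\in(0,v_0)$ on the normal speed of the obstacle boundary, and positive numbers $\gamma,\delta,\epsilon,h$. We fix a unit of time and write
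\[
U:=\frac VL,\qquad \ub:=\frac{V-v_0}{L},\qquad d_1:=d_0-\delta,\qquad \alpha_*:=2Uh .
\]
Let $\vec N$ be the unit vector from the robot to the nearest point of $D(t)$, and let $\vec T$ be $\vec N$ rotated clockwise through $\pi/2$. Denote by $\phi$ the angle from $\vec T$ to the heading, and by $V_N$ the $\vec N$-component of the obstacle velocity at the nearest point. Then $\dot d=V_N-v\sin\phi$; see Lemma~\ref{lem.kin}.

A \emph{probe} is the motion with $u=0$ in which $v=v_0$ for the time $h^2$ and then $v=-v_0$ for the time $h^2$. It restores the pose of the robot. The values of $\dot d$ just before and just after the reversal are
\begin{equation}\label{pq}
p=V_N-v_0\sin\phi,\qquad q=V_N+v_0\sin\phi .
\end{equation}
We call them a \emph{reading}. A reading determines $\sin\phi$, and hence the angle $\alpha:=\arccos|\sin\phi|\in[0,\pi/2]$ between the centerline of the robot and the line of sight.

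The \emph{avoidance maneuver} begins with a probe and then passes once through four modes. The first three consist of \emph{steps}. In a step, the indicated control is applied for the time $h$, after which a probe is made. Modes change only at the ends of probes.
\begin{itemize}
\item[A.] \emph{Aligning:} $v=0$, $u=\iota U$. The mode ends once a reading, possibly the very first one, gives $\alpha\le\alpha_*$. The sign $s:=\sgn\sin\phi$ at this reading is stored.
\item[B.] \emph{Transfer:} $v=sv_0\sgn(d-d_1)$, $u=\iota\ub$. The mode ends after the first step whose probe starts with $d=d_1$.
\item[C.] \emph{Turning at constant distance:} $v=sv_0\sgn(d-d_1)$, $u=-s\ub$. The mode ends once a reading gives $\min\{|p|,|q|\}\le\epsilon$. The gear is then set to $\varsigma:=1$ if $|p|\le\epsilon$, and to $\varsigma:=-1$ otherwise.
\item[D.] \emph{Tracking:} $v=\varsigma v_0$, $u=\varsigma\ub\,\sgn\{\dot d\,|\dot d|+\gamma(d-d_0)\}$.
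\end{itemize}
The sign $\iota=\pm1$ is initially $1$. After a step of mode A or B, it is reversed if and only if the last two readings satisfy
\begin{equation}\label{flip}
\alpha_{\rm old}<\alpha_{\rm new}<\pi/2-\alpha_* .
\end{equation}

If the task is to patrol the obstacle, a robot with $d>\dav$ must first get to the distance $\dav$. Define $\beta>0$ by $\sqrt{1+\beta^2}=2v_0/(v_0+w)$, put $t^*:=(\beta/\ub)e^{4\pi/\beta}$, and let $\dot d_+$ be the right derivative of $d$. The \emph{approach maneuver} has three stages.
\begin{itemize}
\item[1.] \emph{Search.} With $v=v_0$, go straight until $d\ge v_0t^*$. Then apply $u=\beta\ub/(\beta+\ub t)$, with $t$ counted from that moment. The stage ends, in either of its two parts, as soon as $\dot d_+\le-2\epsilon$.
\item[2.] \emph{Descent.} With $v=v_0$, apply $u=-\ub$ until $\dot d_+\ge-\epsilon$, then $u=\ub$ until $\dot d_+\le-2\epsilon$, and repeat.
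\item[3.] \emph{Dash.} This stage replaces the previous ones as soon as $d\le d_1$. Make a probe, apply $v=0$, $u=U$ for the time $h$, and make another probe. Let $z_0,z_1$ be the two values of $\sin\phi$. Estimate $\phi$ by $\arcsin z_1$ if $z_1\ge z_0$, and by $\pi-\arcsin z_1$ otherwise. Together with $d$, this gives an estimate of the nearest point at the second reading. Turn in place at the rate $U$, through at most $\pi/2$, and drive to the estimated point at the speed $V$, forward or backward.
\end{itemize}
At any stage, the approach gives way to the avoidance maneuver as soon as $d=\dav$. All the above controls obey the bound in \eqref{model}.

\section{Main assumptions}\label{sec.ass}

We use the description of the obstacle from \cite{MWS,WMS}.

\begin{assumption}\label{as1}
$D(t)=\Phi(D_*,t)$, where the compact domain $D_*$ is bounded by a smooth Jordan curve, $\Phi$ is smooth, and each $\Phi(\cdot,t)$ is an orientation-preserving embedding of a neighborhood of $D_*$.
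\end{assumption}

Only the motion of the outer boundary is used, so holes in the obstacle would be immaterial. At a point $r_*\in\partial D(t)$, we write
\begin{itemize}
\item $\vec T,\vec N$ for the unit tangent with $D(t)$ on its left and the inward unit normal;
\item $\kappa$ for the curvature, which is positive on convex parts;
\item $\vec V,\vec A$ for the velocity and acceleration of the material point, and $V_T,V_N,A_N$ for their components;
\item $\sigma:=\langle\vec V'_r\vec T;\vec N\rangle$ for the angular velocity of the material boundary element.
\end{itemize}

\begin{assumption}\label{as2}
The quantities $V_N,V_T,A_N,\sigma,\kappa$ are bounded over $t\ge0$ and $r_*\in\partial D(t)$.
\end{assumption}

A distance $d>0$ is called \emph{regular} if $\inf_{t,r_*}(1+\kappa d)>0$ and, for all $t$ and $r_*\in\partial D(t)$, the only point of $D(t)$ nearest to $r_*-d\vec N$ is $r_*$. For regular $d$, put
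\begin{equation}\label{coef}
k:=\frac{\kappa}{1+\kappa d},\qquad
\omega:=\frac{\sigma-\kappa V_T}{1+\kappa d},\qquad
a:=A_N+\frac{\kappa V_T^2-2\sigma V_T-d\sigma^2}{1+\kappa d}.
\end{equation}
Here $k$ is the curvature of the equidistant curve, and $\omega$ is the angular velocity of the line of sight for an observer at rest. (In \cite{WMS}, the letter $\omega$ denotes the vorticity.)

\begin{assumption}\label{as3}
The distance $d_0$ is regular. There are $v_0\in(0,V)$, $\lambda_v,\lambda_a\in(0,1)$, and $\varepsilon_v>0$ such that, with $b:=\sqrt{v_0^2-V_N^2}$, the inequalities
\begin{equation}\label{man}
|V_N|\le\lambda_vv_0,\qquad
\frac{L\,|a\pm2\omega b+kb^2|}{b}+v_0\le\lambda_aV,\qquad
b\ge|V_T+d\sigma|+\varepsilon_v
\end{equation}
hold for $d=d_0$, all $t$, all $r_*\in\partial D(t)$, and both signs.
\end{assumption}

Assumptions~\ref{as1}--\ref{as3} restate Assumptions~1--4 of \cite{WMS}, where $a\pm2\omega b+kb^2$ is denoted by $\mathcal A$.\footnote{In \cite{WMS}, uniqueness of the nearest point is required at the points of the level set $\rho=d_0$. Their nearest points form a nonempty closed subset of $\partial D(t)$, which is also open by the argument in Lemma~\ref{lem.geo}(ii). So it is the whole curve, and $d_0$ is regular in our sense.} By \cite[Lemma~1]{WMS}, a robot that overtakes the boundary with $d\equiv d_0$ at constant speed satisfies the non-strict forms of \eqref{man} that correspond to its direction of travel, at the current nearest point. In this sense Assumption~\ref{as3} is nearly necessary.

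Our main theorem needs no other assumption on the obstacle. For comparison, we recall the additional Assumption~5 of \cite{WMS}. A \emph{launching motion} is a motion with $v=v_0$, $u=-\ub$ that starts at the distance $\dav$, at any time and with any heading. It follows a circle of radius $R:=v_0/\ub$. The assumption asks for $d_\pm$ with $\dsafe<d_-<d_0<d_+$ such that
\begin{itemize}
\item[(W1)] every $d\in[d_-,d_+]$ is regular and satisfies \eqref{man};\footnote{Uniqueness of the nearest point throughout the corridor is implicit in \cite{WMS}, whose proofs differentiate this point there.}
\item[(W2)] $d\in[d_-,d_+]$ during the first one and a half turns of every launching motion.
\end{itemize}
Its third item, which we never use, restricts the rotation of the line of sight in these motions.

The next notion lets us treat both settings at once. It does not involve \eqref{man} for $d\ne d_0$.

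\begin{definition}\label{def}
A corridor $[d_-,d_+]$ with $\dsafe\le d_-<d_0\le d_+$ is \emph{admissible} for $\dav$ if $d_+$ is regular and there are $\ob\in[0,\ub)$, $\tau>\tau_*:=\pi/[2(U-\ob)]$, and $\zeta>0$ such that
\begin{itemize}
\item[(i)] $|\omega|\le\ob$ for all $d\in[d_-,d_+]$, $t$, and $r_*$;
\item[(ii)] $\rho(r,t_0)=\dav$ implies $\rho(r,t)\in[d_-+\zeta,d_+-\zeta]$ for all $t\in[t_0,t_0+\tau]$.
\end{itemize}
\end{definition}

\section{Tuning controller parameters and the main results}\label{sec.main}

Take $v_0,\lambda_v,\lambda_a$ from Assumption~\ref{as3} and put
\[
w:=\lambda_vv_0,\qquad b_0:=\sqrt{v_0^2-w^2},\qquad m:=\frac{(1-\lambda_a)V}{2L},\qquad \gamma:=\frac{mb_0}{2},\qquad \Delta:=\frac{\pi}{2}\lambda_vL .
\]
With $g:=(a+kb^2)/b$, the middle inequality in \eqref{man}, taken with both signs, is equivalent to
\begin{equation}\label{gom}
|g|+2|\omega|\le\ub-2m .
\end{equation}
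Given the lower end $d_-<d_0$ of the corridor, choose $\delta\in(0,(d_0-d_-)/2]$ so that
\begin{equation}\label{tune}
\begin{gathered}
|v_T|\ge b_0/2\quad\text{and}\quad|a+2\omega v_T+kv_T^2|\le(\ub-m)|v_T|\\
\text{whenever}\quad d\in[d_0-2\delta,d_0],\quad |z|\le\sqrt{2\gamma\delta},\quad v_T=\pm\sqrt{v_0^2-(V_N-z)^2}.
\end{gathered}
\end{equation}
All small $\delta$ will do. Indeed, at $(d,z)=(d_0,0)$ the inequalities hold with $b_0$ and $\ub-2m$ in place of $b_0/2$ and $\ub-m$, and their terms are continuous at this point uniformly in $t$ and $r_*$. Next choose
\begin{equation}\label{eps}
0<\epsilon\le\min\big\{b_0^2/(8v_0),\ \sqrt{\gamma\delta/8}\big\},
\end{equation}
which implies $\epsilon<(v_0-w)/4$. The parameter $h$ is chosen last. Below, ``sufficiently small'' refers to thresholds that depend only on $V,L$, the constants and bounds in Section~\ref{sec.ass}, and the parameters already chosen. They do not depend on the particular obstacle or the initial state.

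\begin{theorem}\label{th.main}
Let Assumptions~\ref{as1}--\ref{as3} hold and let
\begin{equation}\label{room}
\max\{\dsafe,d_0/2\}+\Delta\le\dav\le d_0-\Delta .
\end{equation}
If all $D(t)$ are convex, the second inequality may be dropped. Put $d_-:=\dav-\Delta$ if it holds, put $d_-:=\max\{\dsafe,d_0/2\}$ otherwise, and let $d_+:=\max\{d_0,\dav+\Delta\}$. Let $\delta,\epsilon$ be chosen as above and let $h$ be sufficiently small. If the avoidance maneuver starts at a time $t_0$ with $d(t_0)=\dav$ and any heading, then
\begin{itemize}
\item[\rm(a)] $\dsafe\le d_-<d(t)\le d_+$ for all $t\ge t_0$;
\item[\rm(b)] $d(t)=d_0$ and $\dot d(t)=0$ for all $t\ge t_0+T$, where
\[
T:=\frac{\pi L}{2v_0}+\frac{d_+-d_-}{v_0-w}+\frac{\pi L}{(1-\lambda_a)V}+5\sqrt{\delta/\gamma}\,;
\]
\item[\rm(c)] for $t\ge t_0+T$, the robot moves in one gear with $|v|=v_0$ and overtakes the obstacle boundary.
\end{itemize}
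\end{theorem}

Since $\Delta<\pi L/2$, the choice $\dav=d_0-\Delta$ satisfies \eqref{room} whenever $d_0\ge\max\{2\pi L,\dsafe+\pi L\}$. With this choice, $d_+-d_-=2\Delta<\pi L$. Note that in \eqref{room} the maneuver is activated below the desired distance, whereas \cite{WMS} takes $\dav>d_0$. The next theorem covers that choice as well.

\begin{theorem}\label{th.corr}
Let Assumptions~\ref{as1}--\ref{as3} hold.
\begin{itemize}
\item[\rm(i)] For any $\dav$ and any corridor $[d_-,d_+]$ admissible for it, the same tuning yields {\rm(a)--(c)}.
\item[\rm(ii)] A corridor that satisfies {\rm(W1)} and {\rm(W2)} is admissible for the same $\dav$, and $d_+-d_-\ge4R=4Lv_0/(V-v_0)$.
\end{itemize}
\end{theorem}

\begin{remark}
Let a rigid horseshoe with a gap of $14L$ between its ends translate with a constant velocity of magnitude $0.9V$. Take $\dsafe=\pi L$, $\dav=3\pi L/2$, $d_0=2\pi L$, and $v_0=0.95V$. Here $\sigma=A_N=0$ and $b^2-V_T^2=v_0^2-(0.9V)^2$. So Theorem~\ref{th.main} applies once all radii of curvature and all other dimensions of the horseshoe are large enough. Assumption~5 of \cite{WMS} fails for every $v_0$ and $\dav$: it would require $v_0>0.9V$ and so $d_+>36L$, whereas no distance above $7L$ is regular.
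\end{remark}

\begin{theorem}\label{th.glob}
In the setting of Theorem~\ref{th.main} or Theorem~\ref{th.corr}{\rm(i)}, suppose that $d$ and $\dot d$ are measured at all distances and that
\begin{equation}\label{glob}
\dav\ge d_0\qquad\text{or}\qquad \dav>\frac wV\Big(d_0+\frac{\pi L}2\Big).
\end{equation}
Let $\epsilon$ and then $h$ be sufficiently small. From every initial state with $d(0)>\dav$, the approach maneuver attains $d=\dav$ at a finite time $t_0$. Thus $d>\dsafe$ at all times, and {\rm(a)--(c)} hold.
\end{theorem}

For convex obstacles one may take $\dav=d_0+\Delta$, so Assumptions~\ref{as1}--\ref{as3} suffice for any $d_0>\dsafe$. For general obstacles and $\dav=d_0-\Delta$, condition \eqref{glob} holds if $d_0\ge\pi LV/(V-w)$.

\begin{proposition}\label{pr.low}
Let $0<w<v_0<V$, $\nu:=w/V$, and $0\le\dav-\dsafe<L\nu\arcsin\nu$. There are a uniformly moving disc that satisfies Assumptions~\ref{as1}--\ref{as3} with $\lambda_v=w/v_0$ and an initial state with $d=\dav$ from which no measurable control obeying \eqref{model} keeps $d\ge\dsafe$.
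\end{proposition}

Theorem~\ref{th.main} allows $\dav-\dsafe=\Delta$ when $\dsafe\ge2\Delta$ and $d_0=\dsafe+2\Delta$. Since $\nu\arcsin\nu\to\pi/2$ as $\nu\to1$, the constant $\pi/2$ in $\Delta$ cannot be decreased, even for a controller that knows the future of the obstacle. We do not claim that $\Delta$ is optimal for slow obstacles.

\section{Proofs of theoretical results}

Until Lemma~\ref{lem.D} inclusive, Assumptions~\ref{as1}--\ref{as3} hold and $d_+\ge d_0$ is regular. Quantities attached to the boundary are evaluated at the point nearest to the robot.

\begin{lemma}\label{lem.geo}
{\rm(i)} $|\rho(r,t)-\rho(r,t')|\le w|t-t'|$ for all $r,t,t'$.

{\rm(ii)} Every $d\in(0,d_+]$ is regular, and $a,\omega,k$ are bounded over these $d$. For every $t_1$ there is $d'>d_+$ such that, for $t\le t_1$, the map $(r_*,d)\mapsto r_*-d\vec N$ is a diffeomorphism of $\partial D(t)\times(0,d')$ onto $\{0<\rho<d'\}$. It is smooth in $t$, and $\rho(r_*-d\vec N,t)=d$.
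\end{lemma}

\begin{proof}
(i) The function $\rho(r,\cdot)$ is continuous. Where it is positive, it equals $\min_{x\in\partial D_*}\|r-\Phi(x,t)\|$. By Danskin's theorem \cite{Dan}, the right derivative of the minimum of a compact smooth family is the least derivative among its minimizing members. Here these derivatives are values of $V_N$, and $|V_N|\le w$.

(ii) For $d\le d_+$, the disc of radius $d$ centered at $r_*-d\vec N$ lies in the corresponding disc for $d_+$, and $1+\kappa d\ge\min\{1,1+\kappa d_+\}$. With Assumption~\ref{as2}, this gives the first claim. The Jacobian of the map has modulus $|1+\kappa d|$, so it remains to show that $r_*$ stays the unique nearest point for $d$ slightly above $d_+$. Otherwise there are $t_n\le t_1$, $d_n\downarrow d_+$, and $r_n\in\partial D(t_n)$ such that $r_n-d_n\vec N$ has a nearest point $r_n'\ne r_n$. Along a subsequence, $t_n,r_n,r_n'$ converge, and the limits of $r_n$ and $r_n'$ coincide since $d_+$ is regular. This contradicts the local injectivity of $(r_*,d,t)\mapsto(r_*-d\vec N,t)$ at $d=d_+$.
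\end{proof}

\begin{lemma}[cf.\ \cite{MWS,WMS}]\label{lem.kin}
Let $v_T:=v\cos\phi$, and let $\mu$ be the speed of the nearest point relative to the material boundary, i.e., $\dot r_*=\vec V+\mu\vec T$. In the zone from Lemma~\ref{lem.geo}{\rm(ii)}, almost everywhere
\begin{equation}\label{kin}
\dot d=V_N-v\sin\phi,\qquad \dot\phi=u-\omega-kv_T,\qquad \dot V_N=a+\omega v_T,\qquad \mu=\frac{v_T-V_T-d\sigma}{1+\kappa d}.
\end{equation}
If $v$ is constant, then
\begin{equation}\label{dd}
\ddot d=a+2\omega v_T+kv_T^2-uv_T .
\end{equation}
\end{lemma}

\begin{proof}
The frame $(\vec T,\vec N)$ rotates at the rate $\Omega:=\sigma+\kappa\mu$. Differentiating $r=r_*-d\vec N$ gives $\dot r=\vec V+(\mu+d\Omega)\vec T-\dot d\vec N$. The two components of this equation yield $\dot d$ and $\mu$. Hence $\Omega=\omega+kv_T$, and $\dot\phi=u-\Omega$. Further,
\[
\dot V_N=\langle\vec A+\mu\vec V_r'\vec T;\vec N\rangle-\Omega V_T=A_N+\sigma\mu-\Omega V_T=a+\omega v_T .
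\]
For constant $v$, we have $\ddot d=\dot V_N-v_T\dot\phi$, which is \eqref{dd}.
\end{proof}

Progress in mode C will be measured by $c:=v_0\cos\phi/b$. It vanishes when the centerline of the robot is normal to the boundary. Moreover,
\begin{equation}\label{c2}
1-c^2=\frac{v_0^2\sin^2\phi-V_N^2}{b^2}=-\frac{pq}{b^2},
\end{equation}
so $|c|=1$ exactly when one of the speeds $\pm v_0$ gives $\dot d=0$. The rates $\dot\phi$ and $\dot V_N$ contain $k$ and $a$, which \eqref{man} does not bound separately. The next lemma shows that at constant distance they enter $\dot c$ only through $g$.

\begin{lemma}\label{lem.id}
At almost every time when $\dot d=0$ and $|v|\le v_0$, the number $\eta:=v_T/b$ lies in $[-1,1]$ and
\begin{equation}\label{id}
\dot c=\frac{v_0\sin\phi}{b}\Big[-u+(1+\eta^2)\,\omega+\eta g\Big].
\end{equation}
\end{lemma}

\begin{proof}
We have $v\sin\phi=V_N$. Hence $v_T^2=v^2-V_N^2\le b^2$ and $V_N\cos\phi=v_T\sin\phi$. Since $\dot b=-V_N\dot V_N/b$,
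\[
\dot c=-\frac{v_0\sin\phi}{b}\,\dot\phi+\frac{v_0V_N\cos\phi}{b^3}\,\dot V_N
=\frac{v_0\sin\phi}{b}\Big[-\dot\phi+\frac{\eta}{b}\dot V_N\Big].
\]
By \eqref{kin}, the bracket equals $-u+\omega+\eta kb+\eta a/b+\eta^2\omega$, and $kb+a/b=g$.
\end{proof}

In the next three lemmas, $[d_-,d_+]$ is admissible and the avoidance maneuver starts at $t_0$. The symbol $O(\cdot)$ refers to $h\to0$, with constants that depend only on the data listed before Theorem~\ref{th.main}. A probe changes $d$ by at most $4v_0h^2$, and it changes $\phi$ and $V_N$ by $O(h^2)$.

\begin{lemma}\label{lem.AB}
Modes A and B together last at most $\tau_*+(d_+-d_-)/(v_0-w)+O(h)$, and $d\in(d_-,d_+)$ during them. At their end, $\alpha=O(h)$, $s\sin\phi>0$, and $|d-d_1|\le4v_0h^2$.
\end{lemma}

\begin{proof}
The angle $\alpha$ is the distance from $\phi$ to $\pi/2+\pi\mathbb Z$. We call $\iota$ \emph{correct} at a reading if a small shift of $\phi$ in the direction $\iota$ decreases $\alpha$.

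In mode A, the robot stays within $v_0h^2$ of $r(t_0)$. By Definition~\ref{def}, $d\in[d_-+\zeta/2,d_+-\zeta/2]$ and $|\omega|\le\ob$ as long as $t\le t_0+\tau$. By \eqref{kin}, the increment of $\phi$ between successive readings is then $\iota x$, where
\[
0<(U-\ob)h-O(h^2)\le x\le(U+\ob)h+O(h^2)<\alpha_* .
\]
If $\iota$ is correct and $\alpha>\alpha_*$, the next step decreases $\alpha$ by $x$, so $\iota$ is kept and stays correct. Suppose that $\iota$ is initially incorrect. If $\alpha<\pi/2-\alpha_*$ after the first step, then $\phi$ has not crossed $\pi\mathbb Z$, the angle $\alpha$ has grown, and \eqref{flip} makes $\iota$ correct. Otherwise $\phi$ reaches $\pi\mathbb Z$ within $O(1)$ steps. Up to and including the first reading after that, $\alpha\ge\pi/2-\alpha_*$, so $\iota$ is kept and becomes correct. Thus mode A lasts at most $\tau_*+O(h)<\tau$.

Consider mode B as long as $\alpha\le3\alpha_*$ and $d\in[d_-,d_+]$. Then $v_T=O(h)$, so outside the probes
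\[
\ub-\ob-O(h)\le\iota\dot\phi\le\ub+\ob+O(h).
\]
Since $\ob<\ub<U$, the increment of $\phi$ between successive readings has the sign $\iota$, and the total variation of $\phi$ between them is less than $\alpha_*$. If a reading gives $\alpha\le\alpha_*$, the next one gives $\alpha<2\alpha_*$. If a reading gives $\alpha>\alpha_*$, then $\alpha$ has not vanished since the previous one. In that case \eqref{flip} leaves $\iota$ correct, and the next value of $\alpha$ is smaller. By induction, $\alpha<2\alpha_*$ at all readings, and $\alpha<3\alpha_*$ in between.

Hence $s\sin\phi=1-O(h^2)$. Outside the probes, $|d-d_1|$ decreases at a rate of at least $v_0-w-O(h^2)$ until it vanishes, and then it stays zero. Each probe adds at most $4v_0h^2$. So $d$ stays within $O(h^2)$ of the segment between $d_1$ and the value of $d$ at the start of mode B. This segment is at least $\min\{\zeta/2,\delta\}$ away from $d_\pm$. Thus neither provisional bound is ever attained, and mode B ends within the time $(d_+-d_-)/(v_0-w)+O(h)$.
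\end{proof}

\begin{lemma}\label{lem.C}
Mode C lasts at most $\pi/(2m)+O(h)$, and $|d-d_1|\le4v_0h^2$ during it. Mode D starts with $\cos\phi>0$ and $|\dot d|\le2\epsilon$.
\end{lemma}

\begin{proof}
Put $P:=sv_0\sin\phi-|V_N|$. By \eqref{kin}, $P$ varies by $O(h)$ between a reading and the end of the next step. If $P>0$ at a reading, then $P=\min\{|p|,|q|\}$. At the last reading of mode B, $P\ge v_0-w-O(h^2)>\epsilon$.

Suppose that a step starts with $|d-d_1|\le4v_0h^2$, and that $P>\epsilon$ at the preceding reading. Then $P>\epsilon/2$ throughout the step. Before the probe, $\frac{d}{dt}|d-d_1|\le-P$ whenever $d\ne d_1$. So $d$ returns to $d_1$ within the time $8v_0h^2/\epsilon<h$ and stays there until the probe. If the mode does not end at this probe, the next step satisfies the same hypotheses. By induction, $P>\epsilon/2$ and $|d-d_1|\le4v_0h^2$ throughout mode C, and $d\equiv d_1$ except for a time $O(h^2)$ per step.

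By \eqref{c2}, $1-c^2\ge P^2/v_0^2\ge\epsilon^2/(4v_0^2)$. Hence the derivative of $\arcsin c$ is $O(1)$ throughout. Condition \eqref{tune} with $z=0$ gives $|g|+2|\omega|\le\ub-m$ at $d=d_1$. So while $d\equiv d_1$, formula \eqref{id} with $u=-s\ub$ and then \eqref{c2} yield
\[
\dot c\ge\frac{v_0|\sin\phi|}{b}\big(\ub-2|\omega|-|g|\big)\ge m\,\frac{v_0|\sin\phi|}{b}\ge m\sqrt{1-c^2}.
\]
At the start $t_C$ of the mode, $c=O(h)$. Therefore
\begin{equation}\label{arc}
\pi/2>\arcsin c(t)\ge\big(m-O(h)\big)(t-t_C)-O(h),
\end{equation}
which bounds the duration.

At the end of the last probe, $P\le2\epsilon$, and the selected gear gives $|\dot d|\le2\epsilon$. By \eqref{c2} and \eqref{eps}, $1-c^2\le2v_0P/b_0^2\le1/2$. Since $c\ge-O(h)$ by \eqref{arc}, it follows that $c>0$.
\end{proof}

\begin{lemma}\label{lem.D}
In mode D, $d\in(d_0-2\delta,d_0]$ and $\cos\phi>0$ at all times, and $d\equiv d_0$ after a time of at most $4.5\sqrt{\delta/\gamma}$.
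\end{lemma}

\begin{proof}
Let $y:=d-d_0$ and $S:=\dot y|\dot y|+\gamma y$. Consider the box $-2\delta\le y\le0$, $|\dot y|\le\sqrt{2\gamma\delta}$. Since $v_T^2=v_0^2-(V_N-\dot y)^2$, condition \eqref{tune} applies in this box with $z=\dot y$. So $\cos\phi$ does not vanish and stays positive, whence $uv_T=\ub|v_T|\sgn S$. By \eqref{dd} and $\dot S=2|\dot y|\ddot y+\gamma\dot y$,
\begin{equation}\label{SS}
\ddot y\,\sgn S\le-m|v_T|\le-\gamma\quad\text{and}\quad\frac{d}{dt}|S|\le-\gamma|\dot y|\le0\qquad\text{if }S\ne0 .
\end{equation}

Initially $|y+\delta|\le\delta/4$ and $\dot y^2\le\gamma\delta/2$, by Lemma~\ref{lem.C} and \eqref{eps}. Hence $S<0$. While $S<0$, we have $\ddot y\ge\gamma$, so $y\ge-5\delta/4-\delta/4=-3\delta/2$. As long as $\dot y\le0$, both $y$ and $|\dot y|$ decrease and $S$ stays negative. Once $\dot y>0$, the inequality $S\le0$ gives $y<0$ and $\dot y^2\le\gamma|y|\le3\gamma\delta/2$. Thus the state stays in the box, and $S$ vanishes within the time $(\sqrt{1/2}+\sqrt{3/2})\sqrt{\delta/\gamma}$. After that, $S\equiv0$ by \eqref{SS}. So $\dot y=\sqrt{\gamma|y|}$, and $y$ rises to $0$ within a further time $\sqrt{6\delta/\gamma}$. The sum of these times is less than $4.5\sqrt{\delta/\gamma}$.

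The inequalities in \eqref{tune} are strict at $(d,z)=(d_0,0)$. By continuity and Lemma~\ref{lem.geo}(ii), on any bounded time interval \eqref{SS} holds in a full neighborhood of $y=\dot y=0$. Hence $S$ stays zero. Then $y\dot y\le0$, and so $y$ stays zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.corr}]
(i) Since $U-\ob>U-\ub=v_0/L$, we have $\tau_*<\pi L/(2v_0)$. Claims (a) and (b) now follow from Lemmas~\ref{lem.AB}--\ref{lem.D}, once the terms $O(h)$ add up to less than $0.5\sqrt{\delta/\gamma}$. When $d\equiv d_0$, we have $v_T=\varsigma b$. Then \eqref{kin} and \eqref{man} give $\varsigma\mu\ge\varepsilon_v/(1+\kappa d_0)>0$, which is (c).

(ii) By (W1) and \eqref{gom}, we may take $\ob=\ub/2$. Then $\tau_*<\tau:=\pi/\ub$. Let $\rho(r,t_0)=\dav$, and for $t\in[0,\tau]$ put
\[
\varrho(t):=\rho(r,t_0+t),\qquad \ell(t):=2R\sin(\ub t/2).
\]
As the initial heading varies, the launching motions from $r$ cover at the time $t_0+t$ the whole circle of radius $\ell(t)$ about $r$. By (W2), this circle lies in the corridor.

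If $\varrho-\ell\ge0$, the point of the circle in the direction of the nearest point has the distance $\varrho-\ell$ to the obstacle. So the continuous function $\varrho-\ell$ takes no values in $[0,d_-)$. Next take $d'$ from Lemma~\ref{lem.geo}(ii) with $t_1=t_0+\tau$. If $\varrho>0$ and $\varrho+\ell<d'$, the opposite point of the circle has the distance $\varrho+\ell$, so $\varrho+\ell\notin(d_+,d')$. Both functions start at $\dav\in[d_-,d_+]$. Hence
\[
d_-+\ell(t)\le\varrho(t)\le d_+-\ell(t),\qquad 0\le t\le\tau .
\]
At $t=\tau$, this gives $d_+-d_-\ge4R$. Since $\dot\ell(0)=v_0>w$, there is $t'\in(0,\tau)$ with $\zeta:=\ell(t')-wt'>0$. Definition~\ref{def}(ii) holds for $t\ge t'$ because $\ell$ increases, and for $t\le t'$ because $|\varrho(t)-\varrho(t')|\le wt'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.main}]
We check that $[d_-,d_+]$ is admissible. In both cases, $\max\{\dsafe,d_0/2\}\le d_-<d_0$ and $d_-+\Delta\le\dav\le d_+-\Delta$. Either $d_+=d_0$ or the obstacle is convex, so $d_+$ is regular. By \eqref{coef} and \eqref{gom},
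\[
|\omega(d)|=|\omega(d_0)|\,\frac{1+\kappa d_0}{1+\kappa d}\le\frac{\ub-2m}{2}\cdot\frac{1+\kappa d_0}{1+\kappa d}.
\]
For $d\in[d_0/2,d_0]$, the last fraction is at most $d_0/d\le2$, because $d(1+\kappa d_0)\le d_0(1+\kappa d)$. For $d\ge d_0$ and $\kappa\ge0$, it is at most $1$. So we may take $\ob=\ub-2m$. Choose $\tau\in(\tau_*,\pi L/(2v_0))$. By Lemma~\ref{lem.geo}(i), Definition~\ref{def}(ii) holds with $\zeta:=\Delta-w\tau>0$. It remains to apply Theorem~\ref{th.corr}(i).
\end{proof}

We turn to the approach maneuver, under the hypotheses of Theorem~\ref{th.glob}. Above the corridor the nearest point may jump, and Lemma~\ref{lem.kin} is not available for the robot. Instead we compare the robot with a fictitious vehicle on a regular equidistant curve.

\begin{lemma}\label{lem.desc}
Let $\epsilon$ be sufficiently small and let the descent start at a time $t_s$. While it lasts, its switching times do not accumulate and $d(t)\le d(t_s)-\epsilon(t-t_s)$.
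\end{lemma}

\begin{proof}
During the descent, $d>d_1$ and $\dot r$ is Lipschitz. So on a bounded time interval, the functions $\|r(t)-\Phi(x,t)\|$, $x\in\partial D_*$, have second derivatives bounded by some $K>0$, and $d(t)-Kt^2/2$ is concave. Hence $\dot d_+$ is right-continuous, jumps only downward, and grows at a rate of at most $K$. In particular, each right turn ($u=-\ub$) lasts at least $\epsilon/K$, which excludes accumulation. During a right turn, $\dot d_+<-\epsilon$.

Let a right turn end at $t_1$. As $\dot d_+$ cannot jump upward, $d$ is differentiable at $t_1$ and $\dot d(t_1)=-\epsilon$. Fix any nearest point $r_*=\Phi(x,t_1)$. The function $\|r(t)-\Phi(x,t)\|$ touches $d$ from above at $t_1$, so $V_N-v_0\sin\phi=-\epsilon$ for this point. Thus $\cos\phi\ne0$; let $j:=\sgn\cos\phi$.

Put $d_\circ:=d_0-2\delta$. Let $r_\circ(t)$ be the integral curve of the smooth field $jb\vec T+V_N\vec N$ on $\{0<\rho<d_0\}$ with $r_\circ(t_1)=r_*-d_\circ\vec N$. It has the speed $v_0$, and by \eqref{kin} it stays at the distance $d_\circ$ for all $t\ge0$. By \eqref{dd} and \eqref{tune}, its turning rate satisfies $|u_\circ|\le\ub-m$. The function
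\[
f(t):=d_\circ+\|r(t)-r_\circ(t)\|
\]
satisfies $f\ge d$, $f(t_1)=d(t_1)$, and $\dot f(t_1)=-\epsilon$.

Consider an interval of length at most $2\epsilon/\gamma$, with $t_1$ as an endpoint, on which $u=j\ub$. In this paragraph the constants in $O(\cdot)$ may depend on $\delta$ but not on $\epsilon$, and $\vec N,b$ are taken at $(r_*,t_1)$. We have $\|r-r_\circ\|\ge\delta$ and $\dot r-\dot r_\circ=O(\epsilon)$ at $t_1$, and both accelerations are at most $v_0\ub$. So on the whole interval,
\[
\dot r-\dot r_\circ=O(\epsilon),\qquad n:=\frac{r-r_\circ}{\|r-r_\circ\|}=-\vec N+O(\epsilon^2),\qquad \ddot r-\ddot r_\circ=(j\ub-u_\circ)\,\dot r_\circ(t_1)^\perp+O(\epsilon),
\]
where $\perp$ is the counterclockwise rotation through $\pi/2$. Since $\langle\vec N;\dot r_\circ(t_1)^\perp\rangle=jb$, for small $\epsilon$ we get
\begin{equation}\label{bar}
\ddot f\le\langle n;\ddot r-\ddot r_\circ\rangle+\frac{\|\dot r-\dot r_\circ\|^2}{\|r-r_\circ\|}=-(\ub-ju_\circ)b+O(\epsilon)\le-mb_0+O(\epsilon)\le-\gamma .
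\end{equation}

If $j=-1$, then \eqref{bar} holds just before $t_1$ and gives $d(t)\le f(t)<d(t_1)+\epsilon(t_1-t)$ there. This contradicts $\dot d_+<-\epsilon$. So $j=1$, and \eqref{bar} applies to the ensuing left turn:
\[
d(t)\le d(t_1)-\epsilon(t-t_1)-\frac\gamma2(t-t_1)^2\qquad\text{while it lasts and }t-t_1\le2\epsilon/\gamma .
\]
At $t-t_1=2\epsilon/\gamma$, the right-hand side equals $d(t_1)-2\epsilon(t-t_1)$. Since $\dot d_+>-2\epsilon$ during the left turn, this turn ends by that time. Summing over the turns proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.glob}]
We first show that the search ends. On its straight part, $d(t)\ge\rho(r(t),0)-wt\to\infty$, because $D(0)$ is compact and $v_0>w$. So this part is finite. If the curved part is reached, count time from its start, identify the plane with $\mathbb C$, and put $x:=1+\ub t/\beta$. Then $\theta(t)=\theta(0)+\beta\ln x$ and
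\[
r(t)-r(0)=e^{i\theta(0)}\,\frac{v_0\beta}{\ub}\cdot\frac{x^{1+i\beta}-1}{1+i\beta},\qquad
\|r(t)-r(0)\|\ge\frac{v_0t}{\sqrt{1+\beta^2}}=\frac{v_0+w}{2}\,t .
\]
For $x>1$, a continuous argument of $x^{1+i\beta}-1$ differs from $\beta\ln x$ by less than $\pi/2$. So $r(t)-r(0)$ takes every direction as $t$ runs over $(0,t^*]$. Choose $t$ at which it points to a point of $D(0)$ nearest to $r(0)$. Its length is at most $v_0t^*\le d(0)$. By Lemma~\ref{lem.geo}(i),
\[
d(t)\le d(0)-\frac{v_0+w}2\,t+wt<d(0)-2\epsilon t .
\]
Thus the search cannot last beyond this $t$.

By Lemma~\ref{lem.desc}, $d\le\max\{\dav,d_1\}$ after a finite time. If $d=\dav$ at that moment, we are done. Otherwise $\dav<d\le d_1$, the second inequality in \eqref{glob} holds, and the dash begins. Suppose that $d>\dav$ throughout the dash. During its two probes and the turn between them, $d_-<d\le d_1+O(h)<d_0$. As in mode A, $\phi$ grows between the readings by a positive amount less than $\alpha_*$. If $\cos\phi$ has no zero between the two values of $\phi$, the estimate of $\phi$ is exact. Otherwise its error is at most $2\alpha_*$. So the dash ends within $O(h)$ of a point that belonged to the obstacle at the second reading, and at most $(d_0+\pi L/2)/V+O(h)$ later. By Lemma~\ref{lem.geo}(i) and \eqref{glob}, at that time
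\[
d\le\frac wV\Big(d_0+\frac{\pi L}{2}\Big)+O(h)<\dav ,
\]
a contradiction. Hence $d=\dav$ is attained, and Theorem~\ref{th.corr}(i) applies from then on.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr.low}]
Let $D(t)$ be the disc of radius $\Lambda$ centered at $(0,wt-\Lambda)$. Here $\sigma=A_N=0$, $\kappa=1/\Lambda$, and $b^2-V_T^2=v_0^2-w^2$. So Assumptions~\ref{as1}--\ref{as3} hold for any $\lambda_a\in(v_0/V,1)$ if $\Lambda$ is large. Let $r=(r_1,r_2)$ start at $(0,\dav)$ with $\theta=0$, and put $G:=r_2-wt$. Choose $\vartheta\in(0,\arcsin\nu)$ with $L\vartheta\sin\vartheta>\dav-\dsafe$. As long as $\int_0^t|u|\le\vartheta$, the bound in \eqref{model} gives
\[
\dot G\le(V-L|u|)\sin\vartheta-w=-(w-V\sin\vartheta)-L|u|\sin\vartheta .
\]
Put $t_1:=L\vartheta\sin\vartheta/(w-V\sin\vartheta)$. At the earlier of $t_1$ and the time when $\int_0^t|u|$ reaches $\vartheta$, we have $G\le\dav-L\vartheta\sin\vartheta<\dsafe$. On $[0,t_1]$, both $r_1$ and $G$ are bounded independently of the control and of $\Lambda$, so $d\le\max\{G,0\}+O(1/\Lambda)$. For large $\Lambda$, the safety margin is therefore violated under every control.
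\end{proof}

\end{document}
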